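# Limits of regularization in the pressureless Euler alignment system with sampled or delayed control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Albi, Choi and Häck showed that the feedback $\gamma^{-1}(\bar u-u)$ lowers the critical threshold of the one-dimensional pressureless Euler alignment system by $1/\gamma$. We show that this improvement is capped once the feedback is held over time steps of length $h$, or delayed by $h$, however small $h>0$ is. Let the weight be smooth, let $\bar u\neq0$, and let $a_*$ be the infimum of the alignment rate of the limiting flock. If $1/\gamma>a_*$ (delay) or $1/\gamma>40a_*$ (hold), every smooth strictly subcritical datum has, for every $N$, perturbations of size $h^N$ in $C^N$ that blow up in time $O(\log(1/h))$. On the torus, such a datum and its neighbors stay regular for all small $h$ if $1/\gamma<a_*$ (delay) or $1/\gamma<4.6\,a_*$ (hold). The bound for the delay is therefore sharp.

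## 1. Introduction

Alignment models of Cucker–Smale type [7] describe how interacting agents reach a common velocity, and controls are added when a particular velocity is wanted. Since optimal controls are expensive to compute, they are often replaced by instantaneous controls, obtained by optimizing over one short time step. We refer to [11] for performance bounds and to [9] for the role of the step size in particle systems.

At the hydrodynamic level, a control also affects whether solutions stay smooth. Critical thresholds for the uncontrolled Euler alignment system were introduced in [17] and made sharp in one dimension in [2]; see [10, 4] for higher dimensions. Albi, Choi and Häck [1] studied the controlled system, which in one dimension reads

$$
\begin{aligned}
&\partial_t\rho+\partial_x(\rho u)=0,\\
&\partial_tu+u\partial_xu=\int\psi(x-y)(u(y)-u(x))\rho(y)\,dy+\phi .
\end{aligned}\tag{1.1}
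$$

They minimize a cost over a step of length $h$ and let $h\to0$. This gives $\phi=k(\bar u-u)$, with gain $k=1/\gamma$. For constant $\bar u$ they prove [1, Theorem 3.1] that the solution is global if and only if

$$
\partial_xu_0\ge-\psi\star\rho_0-k. \tag{1.2}
$$

Thus every smooth datum is regularized by a large enough gain.

We ask how much of this can be carried back to $h>0$. We consider

$$
\phi(x,t)=k\big(\bar u-u(x,\sigma(t))\big),\qquad
\sigma(t)=\begin{cases}h\lfloor t/h\rfloor&\text{(H), sample and hold,}\\ \max\{t-h,0\}&\text{(D), delay.}\end{cases}\tag{1.3}
$$

Call $u_0$ *robustly regular* if there is $h_0>0$ such that all velocities in some $C^\infty$ neighborhood of $u_0$ give global solutions for all $0<h\le h_0$. Let $a_*$ be the infimum of $\psi\star\rho_\infty$, where $\rho_\infty$ is the flock reached when $h=0$. For smooth $\psi$ and smooth data on the torus, with $\bar u\ne0$ and strict inequality in (1.2), we prove the following.

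| | robustly regular | not robustly regular |
|---|---|---|
| (D) | $k<a_*$ | $k>a_*$ |
| (H) | $k<a_*/\kappa$ | $k>40a_*$ |

Here $\kappa=-\min_\theta(\sin\theta/\theta)=0.2172\ldots$. The blow-up results also hold on the line, which is the setting of [1]. For (H) with $a_*/\kappa<k\le40a_*$ we prove instability, but we do not decide whether there is blow-up.

On the torus $a_*\le\|\psi\|_{L^1}\|\rho_0\|_{L^1}$, so the robust improvement of the threshold is bounded independently of the gain. For a constant weight, the best delayed feedback exactly doubles the uncontrolled threshold. For large gains, a Baire-generic smooth datum blows up along a sequence $h\to0$.

It is classical that small delays [8, 13] and fast sampling [15, 12] can destabilize linear infinite-dimensional systems. The closest analogue of our condition $k<a_*$ is due to Nicaise and Pignotti [14]. They show that a linear wave equation is stable when its undelayed damping dominates the delayed one, and unstable for suitable delays otherwise. For Euler alignment, Choi and Haskovec [3] studied delays in the communication between agents. We are not aware of earlier work on (1.1) with the control (1.3).

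We borrow high-order approximate solutions from Grenier's instability method [6], and differential inequalities for extremal slopes from the theory of wave breaking [16, 5]. The main new step is to show that the instability cannot saturate at a finite slope.

Section 2 fixes the setting and describes the mechanism. Section 3 contains the a priori estimates and global regularity for small gains. Section 4 proves blow-up for large gains and derives the cap on the threshold.

## 2. Feedback control with a positive time step

Let $\Omega$ be $\mathbb T=\mathbb R/\mathbb Z$ or $\mathbb R$, and set $\|f\|_s=\sum_{j\le s}\|\partial^jf\|_{L^\infty}$. Throughout, $k>0$ and $\bar u\in\mathbb R$ are constants, and

$$
0\le\psi\in C_b^\infty(\Omega)\text{ is even},\qquad 0\le\rho_0\in C_c^\infty(\Omega),\qquad u_0\in C_b^\infty(\Omega).
$$

Only $u_0$ will be perturbed. Constants never depend on $h$, and $L=\log(1/h)$. For $h=0$ we put $\sigma(t)=t$.

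On each interval $[nh,(n+1)h]$ the control is a known smooth force. The method of characteristics therefore gives a unique maximal solution, smooth in $x$ and depending continuously on $u_0$. Its lifespan $T_*$ is finite only if $\|\partial_xu\|_0$ becomes unbounded, which we call *blow-up*.

We work in the frame $y=x-\bar ut$, with $w=u-\bar u$ and $w_0=u_0-\bar u$. Set

$$
\ell(t)=t-\sigma(t),\qquad Sf(y,t)=f(y+\bar u\ell(t),\sigma(t)),\qquad a=\psi\star\rho,\qquad m=\psi\star(\rho w).
$$

Then

$$
w_t+ww_y+aw=m-kSw, \tag{2.1}
$$

and

$$
a\ge0,\qquad a_t+m_y=0,\qquad \|a\|_s\le C_s,\qquad \|m\|_s\le C_s\|w\|_0. \tag{2.2}
$$

Let $d_0=\partial_xu_0+\psi\star\rho_0+k$. We call $u_0$ *strictly subcritical* if $\inf d_0>0$, and *supercritical* if $\inf d_0<0$.

Denote by $X^0(\xi,t)$ the flow of $w$ for $h=0$. For strictly subcritical data, Lemma 3.2(i) below shows that $X^0$ converges exponentially, with all derivatives, to a diffeomorphism $X_\infty$. We define

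$$
a_\infty(y)=\int\psi(y-X_\infty(\xi))\rho_0(\xi)\,d\xi,\qquad a_*=\inf a_\infty .
$$

On $\mathbb T$ we have

$$
\|\rho_0\|_{L^1}\min\psi\le a_*\le\bar a:=\|\psi\|_{L^1}\|\rho_0\|_{L^1}. \tag{2.3}
$$

### 2.1. Effective damping of short waves

Let $\mu$ be Lebesgue measure on $[0,1]$ in case (H), and the Dirac mass at $1$ in case (D). It describes the distribution of $\ell/h$ in time. Put

$$
\hat\mu(\theta)=\int e^{i\theta s}d\mu(s),\qquad \kappa=-\min_\theta\operatorname{Re}\hat\mu(\theta).
$$

Thus $\kappa=0.2172\ldots$ for (H), and $\kappa=1$ for (D).

The following observation motivates the proofs. The operator $S$ changes the phase of $e^{i\beta y/(\bar uh)}$ by $\beta\ell/h$, which is not small. Where the alignment rate is $\alpha$, this wave is damped on average at the rate $\alpha+k\operatorname{Re}\hat\mu(\beta)$. The least such rate is $\alpha-\kappa k$, whatever $h$ is.

**Remark 2.1.** In (H) we hold the feedback law of [1] itself. The exact one-step minimizer there has a further correction, formally of order $h$, which we do not consider.

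## 3. Critical thresholds for small gains

We begin with estimates valid for every gain. A prime on a field denotes its derivative along characteristics.

**Lemma 3.1.** *For every $A_0$ there are $B,C,h_0>0$ with the following property. If $\|w_0\|_1\le A_0$, $h\le h_0$ and $T_*>T+1$, then on $[0,T]$*

$$
\|w\|_1\le B,\qquad \|w-Sw\|_0\le Ch,\qquad \|w(t)\|_0\le C(e^{-kt}+h).
$$

*Proof.* Let $t_1\le T$ be maximal such that $\|w\|_0\le A_0+1$ on $[0,t_1]$. The alignment term $m-aw$ obeys the maximum principle, so $\|w\|_0\le(A_0+1)e^k$ on $[0,t_1+1]$. On that interval $v=w_y$ satisfies

$$
v'=-v^2-av-kSv+m_y-a_yw,
$$

where $a$ and $|m_y-a_yw|$ are bounded by a constant $A_1$. Hence $M=\sup(-v)$ satisfies

$$
\dot M\ge M^2-A_1M-kM(\sigma(t))-A_1\quad\text{a.e.}
$$

Choose $B_1>\max\{A_0,2\}$ so that $s^2/2\ge(A_1+k)s+A_1$ for $s\ge B_1$. Suppose $M$ first reaches $B_1$ at a time $t_2\le t_1$. From then on $M$ equals its running maximum and $\dot M\ge M^2/2$. This forces blow-up before $t_2+1$, a contradiction.

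So $v\ge-B_1$ on $[0,t_1]$. Where $v>0$ we then have $v'\le-v^2+kB_1+A_1$, which gives $v\le B_1$. Consequently $w_t$ is bounded and $\|w-Sw\|_0\le Ch$ on $[0,t_1]$. The maximum principle now gives $\|w(t)\|_0\le A_0e^{-kt}+Ch$. For small $h$ this implies $t_1=T$. ∎

Whenever $w$ is bounded and $\|w-Sw\|_0\le Ch$, the flow $Y$ of $w$ satisfies

$$
\ddot Y(\xi)=\int\psi(Y(\xi)-Y(\xi'))(\dot Y(\xi')-\dot Y(\xi))\rho_0(\xi')\,d\xi'-k\dot Y(\xi)+O(h).
$$

If $w(0)=w_0+p_0$ and $X^0$ belongs to $w_0$, Grönwall's inequality gives

$$
\|Y-X^0\|_0+\|\dot Y-\dot X^0\|_0\le C(h+\|p_0\|_0)e^{Ct} \tag{3.1}
$$

as long as both solutions exist.

We also need the local problem

$$
\tilde w_t+\tilde w\tilde w_y+a\tilde w=m-kS\tilde w,\qquad\tilde w(0)=w_0, \tag{3.2}
$$

in which $a$ and $m$ are taken from a possibly different solution.

**Lemma 3.2.** *Let $u_0$ be strictly subcritical, and fix $s\ge1$ and $R>0$. Put $c=\frac14\min\{k,\inf d_0\}$ and $\varepsilon(t)=e^{-ct}+h^{1/2}$. For small $h$ the following hold.*

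*(i) The solution with datum $w_0$ exists on $[0,RL]$, and $\|w\|_s\le C_s\varepsilon$ there. If $\bar u=0$ or $h=0$, it is global and $\|w\|_s\le C_se^{-ct}$. These statements are uniform on a $C_b^\infty$ neighborhood of $w_0$.*

*(ii) Let $a,m$ come from a solution with datum $w_0+p_0$, where $\|p_0\|_1\le1$ and $T_*>RL+1$. Then $\tilde w$ exists on $[0,RL]$, and $\|\tilde w\|_s\le C_s\varepsilon$ there.*

*Proof.* In (i), write $\tilde w=w$. For its global assertion, replace $\varepsilon$ by $e^{-ct}$. In every case $\int\varepsilon\,dt\le C$ on the relevant interval. Set $E=k(\tilde w-S\tilde w)$, so that

$$
\tilde w'+(a+k)\tilde w=m+E.
$$

*Step 1: if $\|E\|_s\le h^{1/4}\varepsilon$ on $[0,t_1]$, then $\|\tilde w\|_s\le C_s\varepsilon$ there.*

First, $\|\tilde w\|_0+\|m\|_s\le C\varepsilon$. In (i) this follows from the maximum principle and (2.2). In (ii), Lemma 3.1 bounds $m$, and the equation then bounds $\tilde w$.

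Let $v=\tilde w_y$ and, as in [2, 1], $d=v+a+k$. By (2.2),

$$
d'=d(a+k-d)+E_y,\qquad v'=-dv+m_y-a_y\tilde w+E_y. \tag{3.3}
$$

At $d=2c$ we have $d'\ge ck-2h^{1/4}>0$. Hence $d\ge2c$, and the second equation gives $|v|\le C\varepsilon$.

For $2\le j\le s$, induction gives

$$
(\partial^j\tilde w)'+(a+k+(j+1)v)\partial^j\tilde w=O(\varepsilon).
$$

Since $\int\|v\|_0\,dt\le C$ and $k>c$, the claim follows. This also settles $h=0$.

*Step 2: if $\|\tilde w\|_s\le2C_s\varepsilon$ on $[0,t_1]$, then $\|E\|_s\le h^{1/4}\varepsilon$ there.*

Differentiate (3.2) $n$ times. The Landau–Kolmogorov inequalities give

$$
\big|(\partial^n\tilde w)'+a\partial^n\tilde w+kS\partial^n\tilde w\big|\le(1+C_n\varepsilon)\|\partial^n\tilde w\|_0+C_n.
$$

Therefore $\|\tilde w(t)\|_n\le C_ne^{(k+1)t}$, with an exponent independent of $n$. Interpolation between the orders $s$ and $s+n$ yields

$$
\|\tilde w\|_{s+1}\le C_n\varepsilon^{1-1/n}e^{(k+1)t/n}.
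$$

Estimating $\tilde w_t$ from (3.2), we also have

$$
\|E(t)\|_s\le Ch\sup_{[\sigma(t),t]}\big((|\bar u|+\varepsilon)\|\tilde w\|_{s+1}+\varepsilon\big).
$$

For $t\le RL$ and $n\ge8(k+1)R$, the right side is $O(h^{7/8})$. For $\bar u=0$, $\varepsilon=e^{-ct}$ and $c(n-1)\ge k+1$, it is $O(h\varepsilon)$ at all times. Either bound proves the claim for small $h$.

A continuity argument combines the two steps. Only finitely many derivatives of $w_0$ and the bound $d_0\ge2c$ were used, which gives the uniformity. ∎

**Lemma 3.3.** *In Lemma 3.2(ii), assume $\|p_0\|_1\le h$, and let $X$ be the flow of $\tilde w$. On $[0,RL]$, the functions $X_\xi$ and $1/X_\xi$ are bounded, together with any fixed number of their $\xi$-derivatives. Moreover, for some $\nu>0$,*

$$
\|X-X_\infty\|_1+\|a-a_\infty\|_0+\|\tilde w\|_1\le C\varepsilon_1(t),\qquad\varepsilon_1(t):=e^{-\nu t}+h^\nu.
$$

*Proof.* The first statement follows from $\int\|\tilde w\|_s\,dt\le C_s$.

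Both $X$ and $Y$ solve $\ddot Z=m(Z,t)-(a(Z,t)+k)\dot Z+O(h)$. Together with (3.1), this shows that both stay within $Che^{Ct}$ of $X^0$. This bound is $O(h^{1/2})$ up to $t_1=L/(2C)$. After $t_1$, each of $X,Y$ moves by at most $C(e^{-ct_1}+h^{1/2}L)$.

Hence $X$ and $Y$ are within $C\varepsilon_1$ of $X_\infty$. The estimate for $Y$ controls $a-a_\infty$. Interpolation with the bounded second derivatives controls $X_\xi-X_\infty'$, after decreasing $\nu$. ∎

### 3.1. Global regularity

**Lemma 3.4.** *Let $\Omega=\mathbb T$, $\bar u\ne0$ and $a_1>\kappa k$, and let $\|\cdot\|$ denote the $L^2$ norm. There are $\delta,c_1,C>0$ such that the following holds for small $h$. Suppose that $a\ge a_1$ and $\|w\|_1\le\delta$ on $[t_0,t_1]$, where $t_0$ is a positive multiple of $h$. If $\zeta_t+w\zeta_y+a\zeta+kS\zeta=f$, then on this interval*

$$
\|\zeta(t)\|\le Ce^{-c_1(t-t_0)}\sup_{[t_0-h,t_0]}\|\zeta\|+C\int_{t_0}^te^{-c_1(t-\tau)}\|f(\tau)\|\,d\tau.
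$$

*Proof.* In case (D), $H=e^{c_1t}\|\zeta\|$ satisfies

$$
\dot H\le-(a_1-\delta/2-c_1)H+ke^{c_1h}H(t-h)+e^{c_1t}\|f\|.
$$

For small $\delta$ and $c_1$, the derivative of $H+ke^{c_1h}\int_{t-h}^tH$ is thus at most $e^{c_1t}\|f\|$. The estimate follows.

In case (H), consider one step $[nh,(n+1)h]$ and put $\zeta_n=\zeta(\cdot,nh)$. Let $Z(y,t)$ be the characteristic with $Z(y,nh)=y$. Then $Z_y=1+O(\delta h)$. Integration along $Z$ first gives

$$
\|\zeta(Z,t)-\zeta_n\|\le Ch\|\zeta_n\|+C\int_{nh}^t\|f\|.
$$

Inserting this in the equation gives, with the error measured in $L^2$,

$$
\zeta(Z,(n+1)h)=(1-h\tilde a)\zeta_n-k\int_{nh}^{(n+1)h}\zeta_n(Z+\bar u\ell(t))\,dt+O\Big(h^2\|\zeta_n\|+\int_{nh}^{(n+1)h}\|f\|\Big),
$$

where $\tilde a(y)\ge a_1$ is the mean of $a$ along $Z$.

In the control integral, substitute $y+\bar uhs=Z+\bar u\ell(t)$. Then $dt=h(1+O(\delta))\,ds$, and $s$ runs from $0$ to $1+O(\delta)$. By Minkowski's inequality the integral equals

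$$
h\int_0^1\zeta_n(y+\bar uhs)\,ds+O(\delta h\|\zeta_n\|).
$$

By Parseval's identity, the inner product of $\zeta_n$ with $\int_0^1\zeta_n(\cdot+\bar uhs)\,ds$ is at least $-\kappa\|\zeta_n\|^2$. Hence

$$
\|\zeta_{n+1}\|\le\big(1-h(a_1-\kappa k)+Ch(\delta+h)\big)\|\zeta_n\|+C\int_{nh}^{(n+1)h}\|f\|.
$$

Iteration completes the proof. ∎

These estimates give the positive part of our result.

**Theorem 3.1.** *Let $u_0$ be strictly subcritical. Assume either $\bar u=0$, or $\Omega=\mathbb T$ and $\kappa k<a_*$. Then $u_0$ is robustly regular. Moreover, there are $C,c'>0$ such that*

$$
\|u(t)-\bar u\|_1\le Ce^{-c't} \tag{3.4}
$$

*for all small $h$ and all data in a $C_b^\infty$ neighborhood of $u_0$.*

*Proof.* The case $\bar u=0$ is Lemma 3.2(i). Otherwise fix $a_1\in(\kappa k,a_*)$.

Choose a large time $\bar t$, then a small neighborhood and small $h$. Let $t_0$ be a multiple of $h$ in $[\bar t,\bar t+1]$. By Lemma 3.2(i) and (3.1), these choices make both

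$$
\mathcal I:=\sup_{[t_0-2h,t_0]}\|w\|_2\qquad\text{and}\qquad\|a(t_0)-a_\infty\|_0
$$

as small as we wish.

Suppose that $a\ge a_1$ and $\|w\|_1\le\delta$ on $[t_0,t_1]$. Apply Lemma 3.4 to $\zeta=w_{yy}$, for which

$$
f=m_{yy}-3w_y\zeta-2a_yw_y-a_{yy}w,\qquad\|f\|_{L^2}\le4\delta\|\zeta\|_{L^2}+C_\delta\|w\|_0.
$$

We also have $\|w_y\|_0\le\|\zeta\|_{L^2}$ and, by the maximum principle,

$$
\frac d{dt}\|w\|_0\le-k\|w\|_0+Ch\sup_{[t-2h,t]}\|w\|_1.
$$

Put $c'=\frac12\min\{c_1,k\}$. Let $\mathcal Q$ and $\mathcal V$ be the suprema over $[t_0,t_1]$ of $e^{c'(t-t_0)}\|\zeta\|_{L^2}$ and $e^{c'(t-t_0)}\|w\|_0$. Then

$$
\mathcal Q\le C\mathcal I+C\delta\mathcal Q+C_\delta\mathcal V,\qquad
\mathcal V\le C\mathcal I+Ch(\mathcal Q+\mathcal V).
$$

Taking first $\delta$ and then $h$ small gives $\mathcal Q+\mathcal V\le C\mathcal I$, with $C$ independent of $t_0$ and $t_1$. Since $a_t=-m_y$, also $\|a(t)-a(t_0)\|_0\le C\mathcal I$. For small $\mathcal I$, both assumptions on $[t_0,t_1]$ are strictly improved. They therefore hold for all $t\ge t_0$, and (3.4) follows. ∎

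**Remark 3.1.** The control $k(\bar u-u(x-\bar u\ell(t),\sigma(t)))$ leads to (2.1) with no spatial shift. The case $\bar u=0$ of Theorem 3.1 applies to it for every gain. So the obstruction below can be removed by transporting the measurement with the target velocity.

## 4. Blow-up for large gains

From now on $\bar u\ne0$. We show that if certain perturbed solutions live long enough, then an averaged equation has a special solution with bounded slope for all times. We first rule out such solutions.

### 4.1. The profile equation

For $\alpha\ge0$ and $\beta>0$, consider

$$
W_t+WW_z+\alpha W+k\int W(z+\beta s,t)\,d\mu(s)=0. \tag{4.1}
$$

Its linearization at zero has the solution

$$
U=e^{\lambda_0t}\sin(z-\omega t),\qquad\lambda_0=-\alpha-k\operatorname{Re}\hat\mu(\beta),\quad\omega=k\operatorname{Im}\hat\mu(\beta).
$$

We call $\beta$ *admissible* if

$$
\lambda_0>0\quad\text{and}\quad\operatorname{Re}\hat\mu(n\beta)\ge\operatorname{Re}\hat\mu(\beta)\ \text{ for all }n\in\mathbb Z. \tag{4.2}
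$$

The second condition holds in case (D) for $\beta=\pi$. It holds in case (H) whenever $\sin\beta<0$, because $|\sin n\beta|\le|n\sin\beta|$.

A *growing profile* is a solution $W\in C^1(\mathbb R^2)$ of (4.1), $2\pi$-periodic in $z$, such that

$$
\sup_{\mathbb R^2}|W_z|<\infty,\qquad\|W(t)-U(t)\|_1=O(e^{2\lambda_0t})\ \text{ as }t\to-\infty.
$$

**Lemma 4.1.** *For admissible $\beta$ there is at most one growing profile.*

*Proof.* By (4.2) and Parseval's identity, the difference $V$ of two profiles satisfies

$$
\frac d{dt}\|V\|_{L^2}\le(\lambda_0+Ce^{\lambda_0t})\|V\|_{L^2}.
$$

Since $e^{-\lambda_0t}\|V\|_{L^2}\to0$ as $t\to-\infty$, we get $V=0$. ∎

**Proposition 4.1.** *In each of the following cases, $\beta$ is admissible and there is no growing profile:*

*(i) case (D), with $k>\alpha$ and $\beta=\pi$;*

*(ii) case (H), with $k\ge40\alpha$ and $\beta=40\pi/21$.*

*Proof.* Suppose that $W$ is a growing profile, and put $v=W_z$.

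(i) Here $\lambda_0=k-\alpha>0$ and $\omega=0$. The function $-W(-z,t)$ is also a growing profile, so $W$ is odd by Lemma 4.1. Thus $z=0$ and $z=\pi$ are characteristics. The slopes $v_0,v_\pi$ there satisfy

$$
\dot v_0=-v_0^2-\alpha v_0-kv_\pi,\qquad\dot v_\pi=-v_\pi^2-\alpha v_\pi-kv_0.
$$

For $\Sigma=v_0+v_\pi$ and $\Delta=v_0-v_\pi$ this gives

$$
\dot\Sigma\le-(\alpha+k)\Sigma,\qquad\dot\Delta=(\lambda_0-\Sigma)\Delta.
$$

Since $\Sigma\to0$ at $-\infty$, we have $\Sigma\le0$. Also $\Delta>0$ for very negative $t$. Hence $\dot\Delta\ge\lambda_0\Delta$ for all $t$, and $\Delta$ is unbounded, a contradiction.

(ii) Put $\delta=2\pi/21$, so that $\beta=2\pi-\delta=20\delta$. Let $\langle\cdot\rangle$ denote the mean over a period. We have $\frac d{dt}\langle W\rangle=-(\alpha+k)\langle W\rangle$, so the condition at $-\infty$ gives $\langle W\rangle=0$. Equation (4.1) therefore becomes

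$$
W_t+WW_z=-\alpha W+gKW,\qquad g=\frac k{20},\qquad KW(z)=\frac1\delta\int_{z-\delta}^zW.
$$

By assumption $\alpha\le g/2$. Rescale time and amplitude so that $g-\alpha=1$. Then

$$
1\le g\le2,\qquad g\delta^2/6<0.03,\qquad\lambda_0=g\,\frac{\sin\delta}\delta-\alpha>0.97.
$$

In particular $\beta$ is admissible.

*Step 1: the linear stage.* Let $r(t)$ be the amplitude of the rescaled $U$, so that $\dot r=\lambda_0r$. The difference $V=v-U_z$ satisfies

$$
V_t+WV_z+\alpha V-gKV=-(U_z^2+UU_{zz})-2U_zV-V^2-(W-U)U_{zz}.
$$

We have $|U_z^2+UU_{zz}|\le r^2$. Also $\|W-U\|_0\le\frac\pi2\|V\|_0$, since $W-U$ has mean zero.

The inequality $\|V\|_0\le r/10$ holds near $t=-\infty$. While it holds, the right side above is at most $1.4r^2$ in modulus. Integrating from $-\infty$ gives

$$
\|V\|_0\le\frac{1.4\,r^2}{2\lambda_0-1}<1.5\,r^2.
$$

The inequality therefore persists up to the time $t_1$ at which $r=1/15$. With $s_1=1.1/15$, we obtain

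$$
\|v(t_1)\|_0\le s_1,\qquad\langle W^2\rangle(t_1)\ge\Big(\frac1{\sqrt2}-\frac1{10}\Big)^2r(t_1)^2>0.3\,s_1^2. \tag{4.3}
$$

*Step 2: the extremal slopes.* Let $M_\pm=\max(\pm v)$. Since $-M_-\le Kv\le M_+$, almost everywhere

$$
\dot M_+\le M_+-M_+^2,\qquad M_-^2-\alpha M_--gM_+\le\dot M_-\le M_-+M_-^2.
$$

The first inequality gives $M_+\le1$. Then $\dot M_-\ge(M_--g)(M_-+1)$, and boundedness forces $M_-\le g\le2$.

For $t\ge t_1$ put $s=s_1e^{t-t_1}$. Comparison with the two Riccati equations gives, for $s<1$,

$$
M_\pm\le\frac s{1\pm(s-s_1)}.
$$

Moreover $\langle v^2\rangle\le M_+M_-$, because $\langle(M_+-v)(v+M_-)\rangle\ge0$ and $\langle v\rangle=0$. Hence

$$
\langle v^2\rangle\le2\ \text{ always},\qquad\langle v^2\rangle\le\frac{s^2}{1-s^2}\ \text{ for }s_1\le s<1. \tag{4.4}
$$

*Step 3: the energy.* The real part of the symbol of $K$ is $\sin(n\delta)/(n\delta)\ge1-n^2\delta^2/6$. Thus

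$$
\frac d{dt}\langle W^2\rangle\ge2\langle W^2\rangle-0.06\langle v^2\rangle.
$$

Since $\langle W^2\rangle$ is bounded, integration from $t_1$ to $\infty$ and (4.4) give

$$
\begin{aligned}
\langle W^2\rangle(t_1)&\le0.06\,s_1^2\left(\int_{s_1}^{\sqrt{2/3}}\frac{ds}{s(1-s^2)}+\int_{\sqrt{2/3}}^\infty\frac{2\,ds}{s^3}\right)\\
&\le0.06\,s_1^2\Big(\log\frac{\sqrt2}{s_1}+\frac32\Big)<0.27\,s_1^2.
\end{aligned}
$$

Here we used $\sqrt2/s_1<20<e^3$. This contradicts (4.3). ∎

### 4.2. Construction of the perturbation

Let $u_0$ be strictly subcritical. Fix $\xi_0\in\Omega$, put $\alpha=a_\infty(X_\infty(\xi_0))$, and let $\beta$ be admissible. Define

$$
\Phi=\frac\beta{\bar u}X_\infty,\qquad\lambda(\xi)=-a_\infty(X_\infty(\xi))-k\operatorname{Re}\hat\mu(\beta).
$$

Choose a short open interval $I\ni\xi_0$ on which $\lambda\ge\lambda_0/2$, and $\chi\in C_c^\infty(I)$ with $\chi(\xi_0)=1$. Given $N\ge1$, set

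$$
R=\frac{4N}{\lambda_0},\qquad T=RL,\qquad p_0(\xi)=h\chi(\xi)e^{-\lambda(\xi)T}\sin\frac{\Phi(\xi)}h. \tag{4.5}
$$

Since $e^{-\lambda T}\le h^{2N}$ on $I$, we have $\|p_0\|_N\le Ch^{N+1}\le h^N$ for small $h$.

**Proposition 4.2.** *Suppose that, along a sequence $h\to0$, the solutions with data $u_0+p_0$ have $T_*>2T+1$. Then (4.1) has a growing profile $W$, and along a subsequence*

$$
\liminf_{h\to0}\ \sup_{T/2\le t\le2T}\|\partial_xu(t)\|_0\ge\sup_{\mathbb R^2}|W_z|. \tag{4.6}
$$

*Proof. Step 1: a local equation.* Let $w$ be the perturbed solution. Let $\tilde w$ solve (3.2) with the coefficients $a,m$ of $w$, and let $X$ be its flow. Lemmas 3.1–3.3 apply on $[0,2T]$.

The nonlocal term $m$ cancels in $p=w-\tilde w$. Writing $\partial_h=h\partial_\xi$, the function $q(\xi,t)=h^{-1}p(X(\xi,t),t)$ solves

$$
q_t+X_\xi^{-1}q\,\partial_hq+bq+kq(\Xi,\sigma(t))=0. \tag{4.7}
$$

Here $b=(a+\tilde w_y)(X,t)$, and $\Xi(\xi,t)$ is defined by $X(\Xi,\sigma)=X(\xi,t)+\bar u\ell$. Equivalently,

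$$
X(\Xi,\sigma)-X(\xi,\sigma)=\bar u\ell+\int_\sigma^t\tilde w(X(\xi,\tau),\tau)\,d\tau.
$$

Put $\Theta=(\Phi(\Xi)-\Phi(\xi))/h$. By Lemmas 3.2 and 3.3, the functions $b$, $(\Xi-\xi)/h$ and $\Theta$ are bounded with any fixed number of $\xi$-derivatives, and

$$
b=a_\infty(X_\infty)+O(\varepsilon_1),\qquad\Theta=\beta\ell/h+O(\varepsilon_1). \tag{4.8}
$$

Lemmas 3.1 and 3.2 also give

$$
|hq|+|\partial_hq|\le C. \tag{4.9}
$$

*Step 2: an approximate solution on $[0,T]$.* Insert $P(\xi,\Phi(\xi)/h,t)$ into (4.7), where $P$ is a real trigonometric polynomial in its second variable $z$. The result is the value at $z=\Phi/h$ of $\mathcal LP+\mathcal EP+\mathcal B(P,P)$, where

$$
\begin{aligned}
\mathcal LP&=P_t+bP+kP(\xi,z+\Theta,t),\\
\mathcal EP&=k\big[P(\Xi,z+\Theta,\sigma)-P(\xi,z+\Theta,t)\big],\\
\mathcal B(P,Q)&=X_\xi^{-1}P\,(\Phi'Q_z+hQ_\xi).
\end{aligned}
$$

On the harmonic $e^{inz}$, the operator $\mathcal L$ is an ordinary differential operator in $t$. Its propagator is

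$$
G_n(\xi;t,\tau)=\exp\Big(-\int_\tau^t(b+ke^{in\Theta})\Big).
$$

We have $\int_\tau^te^{in\beta\ell/h}=(t-\tau)\hat\mu(n\beta)+O(h)$. So (4.8) gives

$$
G_n=\exp\Big(-\big(a_\infty(X_\infty)+k\hat\mu(n\beta)\big)(t-\tau)+O_n(e^{-\nu\tau}+h^\nu L)\Big). \tag{4.10}
$$

The $\xi$-derivatives of the exponent are $O(L)$. Hence (4.2) implies

$$
|\partial_\xi^sG_n|\le C_{n,s}L^se^{\lambda(\xi)(t-\tau)}. \tag{4.11}
$$

Define $P_1=\operatorname{Im}\big(\chi e^{-\lambda T}G_1(\xi;t,0)e^{iz}\big)$ and, recursively,

$$
\mathcal LP_{j+1}=-\mathcal EP_j-\sum_{i=1}^j\mathcal B(P_i,P_{j+1-i}),\qquad P_{j+1}|_{t=0}=0.
$$

Each $P_j$ has degree at most $j$. Its support is within $C_jh$ of $\operatorname{supp}\chi$, hence inside $I$.

Put $r=e^{\lambda(\xi)(t-T)}$ and $\eta=hL^2$. We claim that

$$
|\partial_\xi^sP_j|+|\partial_\xi^s\partial_tP_j|\le C_{j,s}L^s\,r(r+\eta)^{j-1}. \tag{4.12}
$$

For $j=1$ this follows from (4.11). Suppose it holds up to $j$. The function $r$ changes by a bounded factor when $(\xi,t)$ moves by $O(h)$. By the mean value theorem, $\mathcal E$ gains a factor $hL$. Thus the $s$-th derivative of the source for $P_{j+1}$ is bounded by

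$$
CL^s\,r(r+\eta)^{j-1}(r+hL).
$$

Now $r$ increases in time, $e^{\lambda(t-\tau)}r(\tau)=r(t)$, and $\int_0^t(r+hL)\,d\tau\le C(r(t)+\eta)$. Duhamel's formula and (4.11) give the bound for $P_{j+1}$. Its equation gives the bound for the time derivative. This proves (4.12).

Let $q^a=\sum_{j\le J}P_j(\xi,\Phi/h,t)$, so that $q^a(0)=q(0)$. Its residual $\mathcal R$ in (4.7) comes from $\mathcal EP_J$ and the terms $\mathcal B(P_i,P_j)$ with $i+j>J$. Set

$$
|f|_s=\sum_{i\le s}\|\partial_h^if\|_0,\qquad r_*(t)=e^{\lambda_0(t-T)/2}.
$$

Then (4.12) gives

$$
|q^a|_3\le C_Jr_*,\qquad|\mathcal R|_2\le C_J(r_*+\eta)^{J+1}.
$$

*Step 3: the remainder.* The difference $f=q-q^a$ vanishes initially and solves

$$
f_t+X_\xi^{-1}q\,\partial_hf+(b+X_\xi^{-1}\partial_hq^a)f+kf(\Xi,\sigma)=-\mathcal R.
$$

Apply $\partial_h$ up to twice and integrate along characteristics. The only term not directly controlled by (4.9) and the bound on $q^a$ contains $\partial_h^2q\,\partial_hf$. In it, write $\partial_h^2q=\partial_h^2f+\partial_h^2q^a$ and use $|\partial_hf|\le C+C_Jr_*$. We obtain

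$$
|f(t)|_2\le\int_0^t\Big((\Gamma+C_Jr_*)\sup_{[0,\tau]}|f|_2+|\mathcal R|_2\Big)d\tau,
$$

where $\Gamma$ is independent of $J$. We enlarge $\Gamma$ so that $\Gamma\ge k+\sup|p_y|$ on $[0,2T]$.

Fix $J\ge3$ with $J+1>\Gamma R$. Then $(J+1)\lambda_0/2>\Gamma$ and $\eta^{J+1}e^{\Gamma T}\to0$. Since $\int_0^Tr_*\le C$, Grönwall's inequality gives

$$
|f(t)|_2\le C_Jr_*(t)^{J+1}+o(1)\quad\text{uniformly on }[0,T]. \tag{4.13}
$$

*Step 4: the limit.* For $|t|\le T$, define

$$
W^h(z,t)=\frac\beta{\bar u}\,q\Big(\xi_0+\frac{hz}{\Phi'(\xi_0)},\,T+t\Big).
$$

The slopes $W^h_z$ are uniformly bounded by (4.9). The functions $W^h$ are uniformly bounded for $t\le0$ by (4.13). By (4.7), they are bounded by $Ce^{Ct}$ for $t\ge0$.

On compact sets, (4.7), (4.8) and Lemma 3.3 give

$$
W^h_t+(1+o(1))W^hW^h_z+(\alpha+o(1))W^h+kW^h\big(z+\beta\ell/h+o(1),\,t-\ell\big)=0,
$$

where $\ell=\ell(T+t)$. So a subsequence converges locally uniformly to a locally Lipschitz function $W$. Averaging in time shows that $W$ solves (4.1).

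On compact sets $W^h_z=(1+o(1))p_y$ and $\tilde w_y\to0$. This gives (4.6), and also $\sup|W_z|\le\Gamma-k$.

It remains to check that $W$ is a growing profile. On compact subsets of $\{t\le0\}$, the approximate solution equals

$$
\sum_{j\le J}P_j\big(\xi_0,\Phi(\xi_0)/h+z,T+t\big)+o(1),
$$

and the same holds after one $z$-derivative. The sum is $2\pi$-periodic in $z$. Hence (4.13) gives

$$
\|W(\cdot+2\pi,t)-W(\cdot,t)\|_0\le Ce^{(J+1)\lambda_0t/2}\qquad(t\le0).
$$

The sup-norm distance between two bounded solutions of (4.1) with slopes at most $\Gamma-k$ grows at a rate at most $\Gamma$. Since $(J+1)\lambda_0/2>\Gamma$, letting the initial time tend to $-\infty$ shows that $W$ is periodic.

By (4.10), the modulus of $e^{-\lambda_0T}G_1(\xi_0;T,0)$ is bounded above and below. Also $G_1(\xi_0;T,T+t)\to e^{(\alpha+k\hat\mu(\beta))t}$ for $t\le0$. Along a further subsequence, the contribution of $P_1$ therefore tends to $Ae^{\lambda_0t}\sin(z-\omega t+\vartheta)$, with $A>0$. By (4.12) and (4.13), all other contributions are $O(e^{2\lambda_0t})$ in $C^1$ in the limit. A translation in $(z,t)$ makes $A=1$ and $\vartheta=0$.

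Finally, (4.13) gives $W(\cdot,t)\in C^{1,1}$ for very negative $t$. The classical solution starting from such a time coincides with $W$, by the uniqueness estimate above. It continues as long as its slope is bounded. Hence $W\in C^1(\mathbb R^2)$. ∎

Set $\Lambda=1$ in case (D) and $\Lambda=40$ in case (H). The two propositions give our main result.

**Theorem 4.1.** *Let $\Omega=\mathbb T$ or $\mathbb R$, let $\bar u\ne0$, and let $u_0$ be strictly subcritical.*

*(i) Suppose $k>\Lambda a_*$. For every $N\ge1$ and all sufficiently small $h>0$, there is $p_0\in C_c^\infty(\Omega)$ with $\|p_0\|_N\le h^N$ such that the solution with data $(\rho_0,u_0+p_0)$ blows up, with*

$$
T_*\le C_N\log(1/h).
$$

*(ii) In case (H), suppose only $\kappa k>a_*$. There is $c_*>0$ with the following property. For every $N\ge1$ and all sufficiently small $h>0$, there is $p_0\in C_c^\infty(\Omega)$ with $\|p_0\|_N\le h^N$ such that the solution either blows up or satisfies $\|\partial_xu(t)\|_0\ge c_*$ at some time $t\ge c_*\log(1/h)$.*

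*In particular, for both controls, the constant $\kappa$ in Theorem 3.1 is optimal for the estimate (3.4).*

*Proof.* For (i), choose $\xi_0$ with $k>\Lambda\alpha$, take $\beta$ from Proposition 4.1, and define $p_0$ by (4.5). If $T_*>2T+1$ along a sequence $h\to0$, Proposition 4.2 produces a growing profile. This contradicts Proposition 4.1.

For (ii), choose $\xi_0$ with $\kappa k>\alpha$, and let $\beta$ minimize $\operatorname{Re}\hat\mu$. If there is no growing profile, blow-up follows as in (i). Otherwise the profile is unique by Lemma 4.1, so it does not depend on $N$. Then (4.6) proves the claim with $c_*=\min\{\frac12\sup|W_z|,\,2/\lambda_0\}$. ∎

**Remark 4.1.** The perturbation in (i) can be placed near any particle $\xi_0$ with $k>\Lambda a_\infty(X_\infty(\xi_0))$. If $k>\Lambda\|\psi\|_{L^\infty}\|\rho_0\|_{L^1}$, every particle of the flock qualifies. On $\mathbb R$ with $\psi$ vanishing at infinity, $a_*=0$ and (i) applies to every gain, but the perturbation may then lie in the vacuum.

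### 4.3. The best attainable threshold

**Theorem 4.2.** *Let $\Omega=\mathbb T$ and $\bar u\ne0$, and let $\bar a=\|\psi\|_{L^1}\|\rho_0\|_{L^1}$.*

*(i) If $u_0$ is robustly regular for a gain $k$, then it is strictly subcritical and $k\le\Lambda a_*$. In particular, whatever the gain,*

$$
\partial_xu_0>-\psi\star\rho_0-\Lambda\bar a.
$$

*(ii) In case (D), let $\psi$ be constant and $\bar a>0$. Then some gain makes $u_0$ robustly regular if and only if $\min\partial_xu_0>-2\bar a$.*

*(iii) If $k>\Lambda\bar a$, then for every $u_0$ in a residual subset of $C^\infty(\mathbb T)$ there is a sequence $h\to0$ along which the solution blows up.*

*Proof.* We first show that a supercritical datum blows up for all small $h$. Otherwise, Lemma 3.1 gives

$$
|\dot Y(\xi)-\dot Y(\xi')|\le B|Y(\xi)-Y(\xi')|
$$

along a sequence $h\to0$. By (3.1), the solution for $h=0$ then has bounded slope and is global. But for $h=0$, (3.3) gives $d'\le-d^2$ where $d<0$, which is a contradiction.

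(i) A datum that is not strictly subcritical is a limit of supercritical data, so it is not robustly regular. The remaining claims follow from Theorem 4.1(i) and (2.3).

(ii) Here $\psi\star\rho_0=a_*=\bar a$. Necessity is (i). For sufficiency, choose $k$ with $\max\{0,-\min\partial_xu_0-\bar a\}<k<\bar a$ and apply Theorem 3.1.

(iii) Let $\mathcal S_h$ be the set of data that blow up with step $h$. Within any ball $\|w_0\|_1<A_0$, this set is open for small $h$. Indeed, global solutions satisfy the uniform slope bound of Lemma 3.1. By continuous dependence, a limit of their data also gives a global solution.

By Theorem 4.1(i) and the first paragraph of this proof, every nonempty open set meets $\mathcal S_h$ for all small $h$. Thus the interior of $\bigcup_{0<h<1/n}\mathcal S_h$ is dense for each $n$. Intersecting these interiors proves the claim. ∎

**Remark 4.2.** On $\mathbb T^n$, consider densities depending only on $x_1$ and velocities $(u_1(x_1,t),\bar u_2,\dots,\bar u_n)$. They solve (1.1) with $\psi$ replaced by its marginal. If $\bar u_1\ne0$ and $k>\Lambda\|\psi\|_{L^1}$, Theorem 4.1 therefore shows that the uniform flock $(\rho_0,u_0)=(1,\bar u)$ is not robustly regular in any dimension.

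## 5. Conclusions

The term $1/\gamma$ in the threshold (1.2) can be taken arbitrarily large when the feedback acts without latency. On the torus, with a nonzero target and the controls (1.3), its robust value is limited by the alignment rate of the flock. For a delay the critical gain is exactly $a_*$. For sample and hold, the critical gain for uniform decay is exactly $a_*/\kappa$, and robust regularity is lost above $40a_*$. We have not settled the borderline gains, nor whether blow-up occurs for sample and hold when $a_*/\kappa<k\le40a_*$.
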